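# A recursive partial likelihood for a class of transformation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the proportional hazard model, the probability of the observed order of failures is an explicit product. We ask whether other transformation models admit a product of the same form that is correct up to a factor tending to one, and we construct such a product by a forward recursion in three scalars. For smooth core models with bounded hazard ratios, its Kullback–Leibler error for the entire ranking tends to zero. In the proportional odds model the error is of order $1/n$, and no product of this form has a better rate. The maximizer of the product is efficient under random censoring. For the modified partial likelihood the error converges instead to $\frac12(\kappa-\log\Psi_0)$, where $\kappa$ and $\Psi_0$ are the integrability constant and the Fredholm determinant in Dabrowska's information bound.

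## 1. Introduction

Suppose that $n$ subjects with covariates $z_1,\dots,z_n$ have independent failure times with cumulative hazard functions
$$A(\Gamma(t),\theta,z_i). \tag{1.1}$$
Here $\Gamma$ is an unknown continuous strictly increasing map onto the positive half-line, and $A$ is a known core model with hazard rate $\alpha$. Let $i_1,\dots,i_\nu$ be the labels of the successive observed failures, and let $R_k$ be the risk set just before the $k$-th failure. Put
$$S_k(x)=\sum_{i\in R_k}\alpha(x,\theta,z_i),\qquad \pi_k(i,x)=\frac{\alpha(x,\theta,z_i)}{S_k(x)},\quad i\in R_k .$$
The rank likelihood of Kalbfleisch and Prentice [10] is
$$L(\theta)=\int_{0=x_0<x_1<\dots<x_\nu}\ \prod_{k=1}^{\nu}\alpha(x_k,\theta,z_{i_k})\exp\Big[-\int_{x_{k-1}}^{x_k}S_k\Big]\,dx_1\cdots dx_\nu . \tag{1.2}$$
It does not involve $\Gamma$. In the proportional hazard model, $\pi_k$ does not depend on $x$, and (1.2) reduces to Cox's product [3].

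In other models the integral generally has no closed form. Pettitt [14] approximated it near the hypothesis of no regression, and Doksum [7] evaluated it by simulation. Cuzick [4] approximated its score. Bickel and Ritov [2] proved local asymptotic normality of the ranks, which describes the ratios $L(\theta_0+h/\sqrt n)/L(\theta_0)$. Hoff and Basu [8] give recent efficiency results for the normal model.

Efficient estimators can also be constructed without (1.2), either by maximizing over $\Gamma$ [13, 18] or, as in Dabrowska [5, 6], by solving a Fredholm equation on the whole follow-up interval. To our knowledge, none of this work gives an analytic approximation to $L$ itself with vanishing relative error at a fixed regression effect.

In this paper we ask whether there are points $\tilde x_k$, each computed from the data preceding the $k$-th failure, such that
$$\prod_{k=1}^\nu \pi_k(i_k,\tilde x_k) \tag{1.3}$$
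equals $L(\theta)$ up to a factor tending to one. The natural candidate is the modified partial likelihood of Bagdonavičius and Nikulin [1], which uses a Breslow-type estimate of $\Gamma$. Its Kullback–Leibler error turns out not to vanish. When hazards are not proportional, the identity of the subject who fails carries information about the time of the failure, and the Breslow-type estimate does not use it. We show that one scalar correction recovers this information.

The correction is a linearized Kalman filter [11]. Filters of this kind for point processes go back to Snyder [17], and integration by parts was used by Picard [15] to study their accuracy for diffusions with small noise. The relation between Fredholm and Riccati equations is also classical [9]. Our contribution is the resulting formula for the rank likelihood and its error bound, which holds up to the last failure.

In Section 2 we define the product and prove the bound for complete and progressively censored samples. In Section 3 we give examples and show that the rate $1/n$ cannot be improved within the class (1.3). In Section 4 we consider random censoring, find the error of the modified partial likelihood, and show that maximizing the new product gives an efficient estimator. These results are proved in Section 5.

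## 2. Rank likelihood

### 2.1 Assumptions and notation

Let $\ell=\log\alpha$. Primes denote derivatives in $x$, and dots denote derivatives in $\theta$.

**Condition 2.1.** For all $\theta$ and $z$:

(i) $0<m\le\alpha(x,\theta,z)\le1$.

(ii) $\ell$ is twice continuously differentiable in $x$, and $|\ell'|,|\ell''|\le\psi(x)$.

(iii) $\psi$ is positive, nonincreasing and integrable on $[0,\infty)$, and $e^{\lambda x}\psi(x)$ is nondecreasing for some $\lambda$.

A change of the time scale of the core model alters neither (1.1) nor (1.2). It is therefore enough that the condition hold on some scale, on which the recursion below is then computed.

In this section the covariates are fixed and arbitrary. A *design* is a rule which, given $i_1,\dots,i_{k-1}$, either stops the experiment or selects a risk set $R_k\subset R_{k-1}\setminus\{i_{k-1}\}$ and withdraws the other subjects. Under a design, (1.2) is exactly the probability of the observed sequence of labels. Put $n_k=n-k+1$.

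**Condition 2.2.** The design satisfies $\nu\le\bar\nu$ for a fixed $\bar\nu\le n$, and $|R_k|\ge\epsilon n_k$ for $k\le\nu$, where $\epsilon>0$.

A complete sample corresponds to $\bar\nu=n$ and $\epsilon=1$.

We now define the recursion. Start from $\gamma_1=u_1=p_1=0$. At step $k$, let $e_k$ and $v_k$ be the mean and variance of $\ell'(\gamma_k,\theta,z_i)$ under $\pi_k(\cdot,\gamma_k)$, and put
$$s_k=S_k(\gamma_k),\qquad a_k=\exp(-e_k/s_k),\qquad b_k=\ell'(\gamma_k,\theta,z_{i_k})-e_k .$$
The update is
$$\gamma_{k+1}=\gamma_k+\frac1{s_k},\qquad u_{k+1}=a_k\,\frac{u_k+p_kb_k}{1+p_kv_k},\qquad p_{k+1}=\frac{a_k^2\,p_k}{1+p_kv_k}+\frac1{s_k^2}. \tag{2.1}$$
Set $\hat\gamma_k=\max(\gamma_k+u_k,0)$ and
$$\hat L(\theta)=\prod_{k=1}^\nu\pi_k(i_k,\hat\gamma_k),\qquad \tilde L(\theta)=\prod_{k=1}^\nu\pi_k(i_k,\gamma_k). \tag{2.2}$$
We call $\hat L$ the *recursive partial likelihood*. The product $\tilde L$ is the modified partial likelihood of [1]. Under any design, both are probability distributions on the sequences of labels.

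The error of $\hat L$ will be measured by
$$d_n=\sum_{k\le\bar\nu}\frac{\psi_k^2}{n_k^2},\qquad \psi_k=\psi\big(\log(n/n_k)\big).$$
By dominated convergence, $d_n\le\sum_{r\le n}r^{-2}\psi^2(\log(n/r))\to0$. If $\bar\nu/n$ stays bounded away from one, then $d_n=O(1/n)$.

The constants $c,C>0$ depend only on $m,\psi,\epsilon$. We write $U_k=\mathcal O(r_k)$ if $\|U_k\|_q\le C_qr_k$ for every $q\ge2$, where $\|\cdot\|_q$ is the $L_q$ norm. An ordinary $O$ denotes a deterministic bound.

### 2.2 Martingale identities

Let $x_k$ be the $k$-th failure time on the scale of the core model. The experiment can be generated from independent standard exponential variables $V_k$: solve
$$\int_{x_{k-1}}^{x_k}S_k(x)\,dx=V_k, \tag{2.3}$$
and then draw $i_k$ from $\pi_k(\cdot,x_k)$. This mechanism does not require nested risk sets. We continue it after the design stops, with $R_k=\{1,\dots,n_k\}$, so that all variables are defined for $k\le n$. Put
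$$\mathcal G_k=\sigma(i_1,\dots,i_{k-1}),\qquad \mathcal F_k=\mathcal G_k\vee\sigma(V_1,\dots,V_{k-1}),\qquad \mathcal H_k=\mathcal F_k\vee\sigma(V_k).$$

Let $g_k=\log\pi_k$. Conditions 2.1 and 2.2 give $cn_k\le S_k\le n_k$ and $m\le|R_k|\pi_k\le1/m$, as well as
$$|g_k'|+|g_k''|+n_k|(1/S_k)'|+n_k|(1/S_k)''|\le C\psi(x). \tag{2.4}$$

Let $t_k=\sum_{j<k}1/n_j$. Then $0\le\log(n/n_k)-t_k\le1$ and $\gamma_k\ge t_k$. Hence
$$|e_k|+v_k+|b_k|\le C\psi_k,\qquad \sum_k\frac{\psi_k}{n_k}\le\psi(0)+\int_0^\infty\psi .$$
In particular, all products of consecutive $a_j$ lie between $c$ and $C$. Define
$$D_k=\prod_{j<k}\frac{1+p_jv_j}{a_j},\qquad h_k=D_kp_k,\qquad c_k=\frac{D_{k+1}}{s_k}.$$
These variables are $\mathcal G_k$-measurable, and (2.1) gives
$$h_{k+1}=a_kh_k+c_k/s_k,\qquad D_ku_k=\sum_{j<k}h_jb_j . \tag{2.5}$$
Starting from $p_{k+1}\le a_k^2p_k+s_k^{-2}$, we obtain in turn
$$p_k\le C\sum_{j<k}n_j^{-2}\le \frac C{n_k},\qquad c\le D_k\le C,\qquad |u_k|\le C\sum_{j<k}p_j\psi_j\le C . \tag{2.6}$$
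These bounds hold for every sequence of labels.

Next define
$$y_1=0,\qquad y_{k+1}=a_ky_k+(V_k-1)/s_k .$$
Then $D_{k+1}y_{k+1}=D_ky_k+h_kv_ky_k+c_k(V_k-1)$. Together with (2.5), this yields
$$D_k(y_k-u_k)=\sum_{j<k}\big[c_j(V_j-1)-h_j(b_j-v_jy_j)\big]. \tag{2.7}$$

**Lemma 2.1.** Let $r>0$. Suppose that $\zeta_j$ is $\mathcal F_{j+1}$-measurable, $\zeta_j=\mathcal O(n_j^{-r-1/2})$ and $E[\zeta_j|\mathcal F_j]=\mathcal O(n_j^{-r-1})$. Then $\sum_{j<k}\zeta_j=\mathcal O(n_k^{-r})$. The same bound holds for the solution of $U_1=0$, $U_{k+1}=a_kU_k+\zeta_k$.

*Proof.* By the Burkholder and Minkowski inequalities, the centered sum has squared $L_q$ norm at most $C_q\sum_{j<k}n_j^{-2r-1}\le C_qn_k^{-2r}$. The sum of the conditional means has norm at most $C_q\sum_{j<k}n_j^{-r-1}\le C_qn_k^{-r}$. For the second statement, apply the first to $\zeta_j/(a_1\cdots a_j)$. $\Box$

### 2.3 Approximation bound

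**Proposition 2.1.** Suppose that Conditions 2.1 and 2.2 hold and that the data are generated with parameter $\theta$. Then, for every $q\ge2$,
$$0\le E\log\frac{L(\theta)}{\hat L(\theta)}\le Cd_n,\qquad \Big\|\log\frac{L(\theta)}{\hat L(\theta)}\Big\|_q\le C_q\,d_n^{1/2}.$$
The constants are uniform in $n$, $\theta$, the covariates and the design.

*Proof.* The main task is to show that $\hat\gamma_k$ is within $\mathcal O(1/n_k)$ of $E[x_k|\mathcal G_k]$.

*Step 1. Linearization of the failure times.* Put $\xi_k=x_{k-1}-\gamma_k$ and $\Delta_k=x_k-x_{k-1}$. By (2.3) and (2.4),
$$V_k/n_k\le\Delta_k\le CV_k/n_k,\qquad |\Delta_k-V_k/S_k(x_{k-1})|\le CV_k^2/n_k^2 . \tag{2.8}$$
Therefore
$$\xi_{k+1}=\xi_k+\Big[\frac1{S_k(x_{k-1})}-\frac1{s_k}\Big]+\frac{V_k-1}{S_k(x_{k-1})}+\mathcal O(n_k^{-2}). \tag{2.9}$$
Since $\psi$ is nonincreasing, its average between $x_{k-1}$ and $\gamma_k$ is at most its average over $[0,\gamma_k]$. The latter is at most $C/(1+t_k)$. Lemma 2.1 with $r=1/2$ now gives
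$$\|\xi_k\|_q\le C_qn_k^{-1/2}+C\sum_{j<k}\frac{\|\xi_j\|_q}{n_j(1+t_j)} .$$
We have $\sum_{j<l<k}[n_l(1+t_l)]^{-1}\le2\log(1+t_k-t_j)$. By the discrete Gronwall inequality,
$$\|\xi_k\|_q\le C_qn_k^{-1/2}+C_q\sum_{j<k}n_j^{-3/2}\big[1+\log(n_j/n_k)\big]^C\le C_qn_k^{-1/2}.$$

The bracket in (2.9) thus equals $-e_k\xi_k/s_k+\mathcal O(n_k^{-2})$. Since $a_k=1-e_k/s_k+O(n_k^{-2})$, we get
$$\xi_{k+1}-y_{k+1}=a_k(\xi_k-y_k)+(V_k-1)\Big[\frac1{S_k(x_{k-1})}-\frac1{s_k}\Big]+\mathcal O(n_k^{-2}).$$
The middle term is $\mathcal O(n_k^{-3/2})$ and has mean zero given $\mathcal F_k$. By Lemma 2.1 with $r=1$ and by (2.8),
$$x_k-\gamma_k=y_k+\mathcal O(n_k^{-1}),\qquad y_k=\mathcal O(n_k^{-1/2}). \tag{2.10}$$

Note that $b_k=g_k'(i_k,\gamma_k)$. The function $x\mapsto\sum_i\pi_k(i,x)g_k'(i,\gamma_k)$ vanishes at $\gamma_k$, has derivative $v_k$ there, and has a bounded second derivative. Hence
$$E[b_k|\mathcal H_k]=v_k(x_k-\gamma_k)+O\big((x_k-\gamma_k)^2\big)=v_ky_k+\mathcal O(n_k^{-1}). \tag{2.11}$$

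*Step 2. A derivative of the failure times.* With the labels held fixed, regard $x_j$ as a function of $V_1,\dots,V_j$. Put $w_1=0$ and
$$w_{j+1}=\sum_{l\le j}c_lV_l\,\frac{\partial x_j}{\partial V_l}.$$
This variable is $\mathcal H_j$-measurable. Differentiation of (2.3) gives
$$w_{j+1}=\frac{S_j(x_{j-1})}{S_j(x_j)}\,w_j+\frac{c_jV_j}{S_j(x_j)} .$$
Any product of consecutive ratios $S_j(x_{j-1})/S_j(x_j)$ is at most $\exp\int_0^\infty\psi$. Therefore
$$0\le w_j\le C\sum_{l<j}V_l/n_l^2=\mathcal O(n_j^{-1}).$$
By Step 1 and the mean value theorem,
$$\frac{S_j(x_{j-1})}{S_j(x_j)}=1-\frac{e_jV_j}{s_j}+\mathcal O(n_j^{-3/2}),\qquad \frac1{S_j(x_j)}=\frac1{s_j}+\mathcal O(n_j^{-3/2}).$$
Subtracting the recursion (2.5) for $h_j$, we find
$$w_{j+1}-h_{j+1}=a_j(w_j-h_j)+(V_j-1)\frac{c_j-e_jw_j}{s_j}+\mathcal O(n_j^{-5/2}).$$
Lemma 2.1 applies with $r=3/2$. Since also $h_{j+1}-h_j=O(n_j^{-2})$, we conclude that
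$$w_{j+1}=h_j+\mathcal O(n_j^{-3/2}). \tag{2.12}$$

*Step 3. Integration by parts.* Given $\mathcal G_k$, the vector $(V_1,\dots,V_{k-1})$ has a density $f$ on the positive orthant proportional to
$$\exp\sum_{j<k}\big[g_j(i_j,x_j)-V_j\big].$$
The functions $g_j$, $g_j'$ and $\partial x_j/\partial V_l$ are bounded, and $V_lf$ vanishes at $V_l=0$ and at infinity. Hence $\partial(V_lf)/\partial V_l$ integrates to zero. Multiplying by $c_l$ and summing over $l<k$, we obtain
$$E\Big[\sum_{j<k}c_j(V_j-1)\,\Big|\,\mathcal G_k\Big]=E\Big[\sum_{j<k}w_{j+1}\,g_j'(i_j,x_j)\,\Big|\,\mathcal G_k\Big].$$
Substitution in (2.7) gives
$$D_k\big(E[y_k|\mathcal G_k]-u_k\big)=E\Big[\sum_{j<k}\zeta_j\,\Big|\,\mathcal G_k\Big],$$
where
$$\zeta_j=w_{j+1}\,g_j'(i_j,x_j)-h_j(b_j-v_jy_j).$$
By (2.10) and (2.12), $\zeta_j=\mathcal O(n_j^{-3/2})$. The first term of $\zeta_j$ has mean zero given $\mathcal H_j$, so (2.11) gives $E[\zeta_j|\mathcal H_j]=\mathcal O(n_j^{-2})$. By Lemma 2.1 with $r=1$,
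$$E[y_k|\mathcal G_k]=u_k+\mathcal O(n_k^{-1}). \tag{2.13}$$
Taking the positive part of $\gamma_k+u_k$ cannot increase its distance from a nonnegative number. It therefore follows from (2.10) and (2.13) that
$$E[x_k|\mathcal G_k]-\hat\gamma_k=\mathcal O(n_k^{-1}),\qquad x_k-\hat\gamma_k=\mathcal O(n_k^{-1/2}). \tag{2.14}$$

*Step 4. The likelihood.* Let $\psi_k^*=\psi(\min(x_k,\gamma_k,\hat\gamma_k))$. By (2.6) and (2.8),
$$\min(\gamma_k,\hat\gamma_k)\ge t_k-C,\qquad t_k-x_k\le\sum_{j<k}(1-V_j)/n_j .$$
For $a\ge0$ we have $Ee^{a(1-V_j)}\le e^{a^2/2}$, and so $Ee^{a(t_k-x_k)}\le e^{a^2}$. Condition 2.1(iii) then gives
$$\psi_k^*=\mathcal O(\psi_k). \tag{2.15}$$

We have $L=\prod_{k\le\nu}\bar\pi_k(i_k)$, where $\bar\pi_k(i)=E[\pi_k(i,x_k)|\mathcal G_k]$. Put
$$\chi_k=\max_{i\in R_k}\Big|\frac{\bar\pi_k(i)}{\pi_k(i,\hat\gamma_k)}-1\Big| .$$
Taylor expansion at $\hat\gamma_k$, with (2.4), (2.14) and (2.15), yields
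$$\chi_k\le C\psi_k\big|E[x_k|\mathcal G_k]-\hat\gamma_k\big|+CE\big[\psi_k^*(x_k-\hat\gamma_k)^2\,\big|\,\mathcal G_k\big]=\mathcal O(\psi_k/n_k).$$
The ratios defining $\chi_k$ lie in $[m^2,m^{-2}]$, so the $k$-th term of $\log(L/\hat L)$ is at most $C\chi_k$ in absolute value. Its mean given $\mathcal G_k$ is a Kullback–Leibler divergence. By comparison with the chi-square divergence, this mean lies in $[0,\chi_k^2]$.

Since $\{k\le\nu\}\in\mathcal G_k$, summation gives the first bound. Burkholder's inequality applied to the centered terms gives the second. $\Box$

The dimension of $\theta$ does not enter the constants. The next statement therefore covers nonparametric regression models as well.

**Corollary 2.1.** Suppose that Conditions 2.1 and 2.2 hold and that $\theta$ has an arbitrary prior distribution. Let $\Pi$ and $\hat\Pi$ be the posteriors computed from $L$ and $\hat L$. Then $E\,\mathrm{KL}(\Pi\,\|\,\hat\Pi)\le Cd_n$, where the expectation is under the marginal law of the labels.

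*Proof.* The divergence between the two joint laws of $\theta$ and the labels is at most $Cd_n$. Apply the chain rule, conditioning on the labels. $\Box$

## 3. Examples

We first verify Condition 2.1 for the two examples of [6].

**Example 3.1.** The generalized odds ratio model has hazard rate $e^{\theta^Tz}/(1+\eta e^{\theta^Tz}y)$ at time $y$, where $\eta>0$. Suppose that $0<m_1\le e^{\theta^Tz}\le m_2$. On the scale $x=\eta^{-1}\log(1+\eta m_2y)$,
$$\alpha(x,\theta,z)=\big[1+(m_2e^{-\theta^Tz}-1)e^{-\eta x}\big]^{-1}.$$
Condition 2.1 holds with $\psi(x)=Ce^{-\eta x}$, and
$$d_n\le Cn^{-2\eta}\sum_{r\le n}r^{2\eta-2}.$$
For $\eta>1/2$ this is $O(1/n)$ even in a complete sample. The proportional odds model is the case $\eta=1$.

**Example 3.2.** The linear hazard model has hazard rate $a_\theta(z)+b_\theta(z)y$, with both coefficients in $[m_1,m_2]\subset(0,\infty)$. On the scale $x=m_2(y+y^2/2)$,
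$$m_2\,\alpha(x,\theta,z)=b_\theta(z)+[a_\theta(z)-b_\theta(z)](1+2x/m_2)^{-1/2}.$$
We may take $\psi(x)=C(1+x)^{-3/2}$. Then $d_n=O((\log n)^{-3})$ in a complete sample. If a fixed fraction of the sample is censored, $d_n=O(1/n)$.

The rate $1/n$ cannot be improved in general. The reason, familiar from Komaki's work on predictive distributions [12], is that a mixture of members of a curved family lies off the family.

**Proposition 3.1.** Consider a complete sample from the proportional odds model with three groups of size $n/3$ and hazard rates $\alpha_j(x)=(1+je^{-x})^{-1}$, $j=0,1,2$. There is $c>0$ such that, for all large $n$ and all $\mathcal G_k$-measurable $\tilde x_k\ge0$,
$$E\log\frac{L}{\prod_k\pi_k(i_k,\tilde x_k)}\ge \frac cn .$$

*Proof.* Let $n/12\le k\le n/6$, so that each group has at least $n/6$ members in $R_k$. For a distribution $\pi$ on $R_k$ that gives mass $\pi^{(j)}$ to each member of group $j$, put
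$$f(\pi)=\frac{\pi^{(1)}}{\pi^{(0)}}+\frac{\pi^{(1)}}{\pi^{(2)}}-2 .$$
Since $\alpha_1/\alpha_0=\alpha_1$ and $\alpha_1/\alpha_2=2-\alpha_1$, we have $f(\pi_k(\cdot,x))=0$ for all $x$.

Let $H=\alpha_1(x_k)\in[1/2,1]$. Let $E'$ denote conditional expectation given $\mathcal G_k$, reweighted in proportion to $\pi_k^{(1)}(x_k)$. The normalized weight lies between $c$ and $C$. By Jensen's inequality and the strong convexity of $1/h$ on $[1/2,1]$,
$$f(\bar\pi_k)=\frac1{E'[1/H]}+\frac1{E'[1/(2-H)]}-2\le-c\,\mathrm{Var}(H|\mathcal G_k).$$
All the masses are of order $1/n$, so $|f(\bar\pi_k)|\le C\sum_i|\bar\pi_k(i)-\pi_k(i,\tilde x_k)|$. By the Pinsker and Jensen inequalities, step $k$ contributes at least $c\,[E\,\mathrm{Var}(H|\mathcal G_k)]^2$ to the divergence.

By (2.10) and (2.13),
$$H-E[H|\mathcal G_k]=\alpha_1'(\gamma_k)(y_k-u_k)+\mathcal O(1/n),$$
and $\alpha_1'(\gamma_k)\ge c$ because $\gamma_k\le C$. By (2.7) and (2.11),
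$$D_k(y_k-u_k)=\sum_{j<k}c_j(V_j-1)-\sum_{j<k}h_j\big(b_j-E[b_j|\mathcal H_j]\big)+\mathcal O(1/n).$$
All terms in the two sums are mutually orthogonal, and $c_j\ge c/n$. Hence $E\,\mathrm{Var}(H|\mathcal G_k)\ge c/n$ for large $n$. Each step in the chosen range thus contributes at least $c/n^2$, and the contributions of the other steps are nonnegative. $\Box$

## 4. Estimation

We now turn to random censoring. Let $(X_i,\delta_i,Z_i)$, $i\le n$, be independent copies of $(T\wedge T',1(T\le T'),Z)$, where $T$ follows (1.1) with parameters $(\theta_0,\Gamma_0)$. The labels and risk sets are invariant under increasing transformations of time, so we take $\Gamma_0(t)=t$. We define $L$, $\hat L$ and $\tilde L$ by (1.2) and (2.2). In this setting (1.2) is in general no longer the exact law of the labels, and Proposition 2.1 does not apply directly.

**Condition 4.1.** $T$ and $T'$ are conditionally independent given $Z$. Follow-up ends at a finite time $\tau$, so that $X\le\tau$, and $P(X\ge\tau)>0$.

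**Proposition 4.1.** Under Conditions 2.1 and 4.1, for every $q\ge2$,
$$\big\|\log[L(\theta_0)/\hat L(\theta_0)]\big\|_q=O(n^{-1/2}).$$

For the remaining results we use the functions of [6]. Let $Y(t)=1(X\ge t)$ and
$$s(t)=E\,Y(t)\alpha(t,\theta_0,Z),\qquad e[f](t)=s(t)^{-1}E\,Y(t)f(t,Z)\alpha(t,\theta_0,Z).$$
Let $\mathrm{var}$ and $\mathrm{cov}$ be the corresponding variance and covariance. Inside these operators, $\ell'$ and $\dot\ell$ are evaluated at $(t,\theta_0,Z)$. Put
$$B(dt)=\mathrm{var}[\ell'](t)\,s(t)\,dt,\qquad \mathcal P(r,t)=\exp\Big(-\int_r^te[\ell']\Big),$$
$$K(t,t')=\int_0^{t\wedge t'}\mathcal P(r,t)\mathcal P(r,t')\,\frac{dr}{s(r)},\qquad \kappa(\tau)=\int_0^\tau K(t,t)\,B(dt).$$
Finiteness of $\kappa$ is the integrability condition of [6]. The Fredholm determinant in the resolvent of $K$ is $\Psi_0(\tau)$, where
$$\Psi_0(t)=1+\int_0^t\Psi_1(r)\,\mathcal P(0,r)^2B(dr),\qquad \Psi_1(t)=\int_0^t\Psi_0(r)\,\mathcal P(0,r)^{-2}\frac{dr}{s(r)} .$$

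**Proposition 4.2.** Under Conditions 2.1 and 4.1,
$$E\log\frac{L(\theta_0)}{\tilde L(\theta_0)}\to\frac12\big[\kappa(\tau)-\log\Psi_0(\tau)\big].$$
For uncensored data, Condition 2.1 alone gives the same statement with $\tau=\infty$, and both constants are finite. In either case the limit is positive unless $B\equiv0$.

For uncensored data the left side is the Kullback–Leibler divergence between $L$ and $\tilde L$, averaged over the covariates. The case $B\equiv0$ is that of proportional hazards. Outside this case, the correction $u_k$ cannot be omitted.

Next let $Q(t)=\mathcal P(0,t)^2\Psi_1(t)/\Psi_0(t)$. Differentiation shows that
$$Q'=1/s-2e[\ell']Q-s\,\mathrm{var}[\ell']Q^2,\qquad Q(0)=0,\qquad \int_0^\tau Q\,dB=\log\Psi_0(\tau). \tag{4.1}$$
Define $\beta$ by the linear initial value problem
$$\beta'=-e[\dot\ell+\ell'\beta]-Qs\,\mathrm{cov}[\dot\ell+\ell'\beta,\ell'],\qquad\beta(0)=0, \tag{4.2}$$
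and put
$$I(\tau)=\int_0^\tau\mathrm{var}[\dot\ell+\ell'\beta](t)\,s(t)\,dt . \tag{4.3}$$
The differential equations are understood to hold almost everywhere.

**Condition 4.2.**

(i) The parameter $\theta$ is Euclidean. The function $\ell$ has continuous partial derivatives in $(x,\theta)$ up to order four. They are bounded uniformly in $z$, for $x$ in bounded sets and $\theta$ in a neighborhood of $\theta_0$.

(ii) The matrix $I(\tau)$ is positive definite.

**Proposition 4.3.** Suppose that Conditions 2.1, 4.1 and 4.2 hold.

(i) $I(\tau)$ is the efficient information for $\theta$.

(ii) There is a fixed ball centered at $\theta_0$ on which, with probability tending to one, $\log\hat L$ is strictly concave and has an interior maximizer $\hat\theta$. This estimator is asymptotically linear with the efficient influence function, and
$$\sqrt n(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,I(\tau)^{-1}).$$

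(iii) The matrix $-n^{-1}\partial_\theta^2\log\hat L(\hat\theta)$ converges in probability to $I(\tau)$, and $2\log[\hat L(\hat\theta)/\hat L(\theta_0)]\Rightarrow\chi^2_{\dim\theta}$.

The value of the information bound is known from [6]. Formula (4.3) puts it in the form of Cox's information. The integrand does not depend on $\tau$, so one forward integration gives the bound for every length of follow-up.

These results have three limitations. Condition 2.1 requires bounded hazard ratios, which excludes the linear transformation model with normal errors. Under random censoring we require $P(X\ge\tau)>0$, as in the estimation part of [6]. Finally, Proposition 4.3 concerns a local maximizer.

## 5. Proofs of Propositions 4.1–4.3

Constants may now depend on the distribution of the data. Put $\epsilon=P(X\ge\tau)/2$, and stop observation at the last time $\sigma\le\tau$ at which at least $\epsilon n$ subjects are at risk. Then $P(\sigma<\tau)\le e^{-cn}$, while all the log-likelihood ratios below are $O(n)$. We may therefore work with the stopped data, for which $n_k\ge|R_k|\ge\epsilon n$ and (2.4)–(2.6) hold.

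Let $T_k$ be the $k$-th observed failure time. Given $T_k$ and the history strictly before it, $i_k$ has law $\pi_k(\cdot,T_k)$. We call this the *true law* of $i_k$, and put $L^0=\prod_k\pi_k(i_k,T_k)$. Let
$$S(t,x)=\sum_iY_i(t)\alpha(x,\theta_0,Z_i),\qquad M_i(t)=\delta_i1(X_i\le t)-\int_0^tY_i(r)\alpha(r,\theta_0,Z_i)\,dr .$$
Define $\gamma(t)=\gamma_{k+1}$ when exactly $k$ failures have occurred by time $t$. Define $u(t)$, $p(t)$ and $\hat\gamma(t)$ in the same way, and put $\xi(t)=\gamma(t)-t$.

### 5.1 Auxiliary lemmas

**Lemma 5.1.** For $\eta>0$, $P(\sup_{t\le\sigma}|\xi(t)|>\eta)\le Ce^{-cn\eta^2}$. Moreover, $\sup_{t\le\sigma}|u(t)|=\mathcal O(n^{-1/2})$.

*Proof.* For $t\le\sigma$,
$$\xi(t)=\sum_i\int_0^t\frac{M_i(dr)}{S(r,\gamma(r-))}+\int_0^t\Big[\frac{S(r,r)}{S(r,\gamma(r-))}-1\Big]dr . \tag{5.1}$$
The second integrand is $O(|\xi(r-)|)$. By Gronwall's inequality, $\sup|\xi|$ is at most $C$ times the supremum of the absolute value of the martingale term.

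A martingale with jumps bounded by $a$ and predictable variation bounded by $b$ exceeds $\eta$ in supremum norm with probability at most $2\exp[-\eta^2/(2b+2a\eta)]$ [16, Appendix B]. Here $a,b\le C/n$. Since $\xi$ is bounded, the first claim follows.

By the first equality in (2.11), the mean of $b_k$ under the true law is
$$-v_k\,\xi(T_k-)+O\big(\xi(T_k-)^2\big). \tag{5.2}$$
The second claim now follows from (2.5), the bound $h_k=O(1/n)$ and Burkholder's maximal inequality. $\Box$

**Lemma 5.2.** There is $a>0$ such that $E(L^0/L)^a\le C$.

*Proof.* Take standard exponential variables $V_k$ independent of the sample, and define $x_k$ by (2.3) with the observed risk sets. A change of variables in (1.2) gives
$$L/L^0=E\big[e^{-\sum_k\zeta_k}\,\big|\,\text{sample}\big],\qquad \zeta_k=g_k(i_k,T_k)-g_k(i_k,x_k). \tag{5.3}$$

First condition on the sample. By (2.8), the mean of $\Delta_k$ given $V_1,\dots,V_{k-1}$ is
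$$1/s_k+O\big(n^{-1}|x_{k-1}-\gamma_k|+n^{-2}\big).$$
The centered increment is bounded by $C(1+V_k)/n$ in absolute value. Its conditional moment generating function at $b$ is therefore at most $\exp(Cb^2/n^2)$ for $|b|\le cn$. The Gronwall and Doob inequalities give
$$P\big(\max_k|x_k-\gamma_{k+1}|>\eta\big)\le Ce^{-cn\eta^2},\qquad 0<\eta\le1 .$$
Put $U_k=1\wedge|x_k-T_k|$ and $U=\max_kU_k$. Since $\gamma_{k+1}=\gamma(T_k)$, Lemma 5.1 shows that $Ee^{cnU^2}\le C$ for some $c>0$.

Now condition instead on all the $V_j$, on $T_k$ and on the history before $T_k$. Then $|\zeta_k|\le CU_k$. The mean of $\zeta_k$ is a Kullback–Leibler divergence and lies in $[0,CU_k^2]$. For $0<a\le1$, the conditional mean of $e^{2a\zeta_k}$ is therefore at most $e^{CaU_k^2}$. Hence
$$E\exp\sum_k\big(2a\zeta_k-CaU_k^2\big)\le1 .$$
By (5.3) and the Jensen and Cauchy–Schwarz inequalities,
$$E(L^0/L)^a\le Ee^{a\sum_k\zeta_k}\le\big(Ee^{CanU^2}\big)^{1/2},$$
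which is bounded if $a$ is small. $\Box$

For the next lemma, put
$$\mu=e[\ell']+Qs\,\mathrm{var}[\ell'],\qquad G(t,Z)=1/s+Q\,(\ell'-e[\ell']).$$

**Lemma 5.3.** Uniformly in $t\le\tau$, $np(t)=Q(t)+o_P(1)$ and
$$\gamma(t)-t=\frac1n\sum_i\int_0^t\frac{\mathcal P(r,t)}{s(r)}\,M_i(dr)+o_P(n^{-1/2}), \tag{5.4}$$
$$\hat\gamma(t)-t=\frac1n\sum_i\int_0^te^{-\int_r^t\mu}\,G(r,Z_i)\,M_i(dr)+o_P(n^{-1/2}). \tag{5.5}$$
The leading terms have variances $K(t,t)/n$ and $Q(t)/n$, respectively.

*Proof.* Every quantity with index $k$ that does not involve $i_k$ is the value at $T_k$ of a predictable process. This process is obtained by using the risk set at $t$ and the state $(\gamma,u,p)(t-)$.

By the uniform law of large numbers and Lemma 5.1, $S(t,x)/n$ and the weighted means and covariances over the risk set converge uniformly in probability to $s$, $e$ and $\mathrm{cov}$. This holds whenever they are evaluated at points $x$ between $t$, $\gamma(t-)$ and $\hat\gamma(t-)$.

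We use three rules for predictable integrands. The first two hold uniformly in $t$ by Lenglart's inequality, and the third is an identity.

(a) If $\sup|f_n|=O_P(r_n)$, then $n^{-1}\sum_{T_k\le t}f_n(T_k)=\int_0^tf_n\,s\,dr+o_P(r_n)$.

(b) If $\max_i\sup|f_{ni}|=o_P(1)$, then $\sum_i\int_0^tf_{ni}\,dM_i=o_P(\sqrt n)$.

(c) If $\sum_iY_i(r)\alpha(r,\theta_0,Z_i)f_{ni}(r)\equiv0$, then $\sum_{T_k\le t}f_{ni_k}(T_k)=\sum_i\int_0^tf_{ni}\,dM_i$.

By (2.1) and (2.6),
$$p_{k+1}-p_k=s_k^{-2}-2e_kp_k/s_k-v_kp_k^2+O(n^{-3}),$$
$$u_{k+1}-u_k=p_kb_k-(e_k/s_k+p_kv_k)u_k+O(n^{-2}). \tag{5.6}$$
By (a), the bounded process $np$ satisfies the integrated form of the equation in (4.1) up to $o_P(1)$. Gronwall's inequality gives $np=Q+o_P(1)$.

From (5.1) and (b),
$$\xi(t)=\frac1n\sum_i\int_0^t\frac{dM_i}s-\int_0^te[\ell']\,\xi\,dr+o_P(n^{-1/2}).$$
In (5.6), split $b_k$ into its mean (5.2) and a centered part. Rules (a)–(c) give
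$$u(t)=\frac1n\sum_i\int_0^tQ(\ell'-e[\ell'])\,dM_i-\int_0^t\big(Qs\,\mathrm{var}[\ell']\,\xi+\mu u\big)\,dr+o_P(n^{-1/2}).$$
Solving the first of these linear equations gives (5.4). Solving their sum gives (5.5) with $\gamma+u$ in place of $\hat\gamma$.

By (2.6), for every $\theta$,
$$\gamma_k\ge(k-1)/n,\qquad |u_k|\le C(k-1)^2/n^2 . \tag{5.7}$$
Thus $\gamma_k+u_k\ge0$ for $k\le cn$. The same holds for all $k$ once $\max_k|u_k|$ is below a fixed constant. By Lemma 5.1, $\hat\gamma=\gamma+u$ with probability tending to one.

The variance in (5.4) follows from the definition of $K$. The variance in (5.5) follows because (4.1) can be written as $Q'=-2\mu Q+s\,e[G^2]$. $\Box$

### 5.2 Proof of Proposition 4.1

Generate the sample in the following order. First draw $\omega$, consisting of the covariates, the censoring times and independent standard exponential variables $V_k^0$. Given $i_1,\dots,i_{k-1}$, integrate from $T_{k-1}$ the total hazard of the subjects who have neither failed nor been censored. Let $T_k$ be the time at which this integral reaches $V_k^0$. Stop if there is no such time, or if fewer than $\epsilon n$ subjects are then at risk. Otherwise draw $i_k$ from $\pi_k(\cdot,T_k)$.

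For fixed $\omega$, both $T_k$ and $R_k$ are functions of $i_1,\dots,i_{k-1}$. Thus $\omega$ determines a design satisfying Condition 2.2, with $d_n\le C/n$. The conditional law of the labels given $\omega$ is $L^0$, whereas their law under this design is $L$.

Let $\tilde E$ denote expectation when $L$ replaces $L^0$. For any function $J\ge0$ of $\omega$ and the labels, Hölder's inequality gives
$$EJ=\tilde E\big[J\,L^0/L\big]\le\big(\tilde EJ^{1+1/a}\big)^{a/(1+a)}\big(E(L^0/L)^a\big)^{1/(1+a)} .$$
Take $J=|\log(L/\hat L)|^q$. The first factor is $O(n^{-q/2})$ by Proposition 2.1, applied conditionally on $\omega$. The second is bounded by Lemma 5.2. $\Box$

### 5.3 Proof of Proposition 4.2

Let $J(t,x)$ be the Kullback–Leibler divergence between the distributions on the risk set at $t$ with weights $\alpha(t,\theta_0,Z_i)$ and $\alpha(x,\theta_0,Z_i)$. Compensating the sum over failures gives
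$$E\log(L^0/\tilde L)=E\int_0^\sigma J(t,\gamma(t-))\,S(t,t)\,dt .$$
By (2.4), $J(t,x)\le C(x-t)^2$ and
$$J(t,\gamma(t-))=\tfrac12\big(\mathrm{var}[\ell'](t)+o_P(1)\big)\,\xi(t-)^2 .$$
The same statements hold with $\hat L$ and $\hat\gamma$ in place of $\tilde L$ and $\gamma$. Lemma 5.1 provides uniform integrability, so Lemma 5.3 yields
$$E\log\frac{L^0}{\tilde L}\to\frac12\int_0^\tau K(t,t)\,B(dt),\qquad E\log\frac{L^0}{\hat L}\to\frac12\int_0^\tau Q\,dB . \tag{5.8}$$
The first assertion follows by subtraction, using (4.1) and Proposition 4.1.

For uncensored data we use the whole sample, without stopping. Then $T_k=x_k$, and Section 2 applies conditionally on the covariates. In both expectations in (5.8), the $k$-th term has a mean given $\mathcal H_k$ that is nonnegative and bounded. By (2.4), (2.10), (2.14) and (2.15), this mean is $\mathcal O(\psi_k^2/n_k)$. Both expectations are therefore bounded in $n$.

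The contribution of the failures before a fixed $\tau$ converges as in (5.8). Outside an event of exponentially small probability, $T_k>\tau$ implies $n_k\le2nP(T>\tau)$. The later failures thus contribute at most
$$C\sum_{r\le2nP(T>\tau)}r^{-1}\psi^2\big(\log(n/r)\big)+o(1).$$
Since $\psi^2$ is nonincreasing and integrable, this sum tends to zero as $\tau\to\infty$, uniformly in $n$. Hence (5.8) holds with $\tau=\infty$ and finite limits. Proposition 2.1 then gives the second assertion.

Finally, (4.1) and the definition of $K$ imply
$$K(t,t)-Q(t)=\int_0^t\mathcal P(r,t)^2Q(r)^2B(dr).$$
Since $B$ is continuous and $Q(r)>0$ for $r>0$, the integral of this difference with respect to $B$ is positive unless $B\equiv0$. $\Box$

### 5.4 Proof of Proposition 4.3

*The efficient score.* Put $F=\dot\ell+\ell'\beta$ and $\rho=\mathrm{cov}[F,\ell']$, and define
$$\Lambda(r)=\int_r^\tau e^{-\int_r^t\mu}\,\rho(t)s(t)\,dt,\qquad W=F-e[F]-\Lambda G,\qquad \varphi=Q\Lambda-\beta .$$
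Then $\Lambda'=\mu\Lambda-s\rho$, $\Lambda(\tau)=0$ and $\varphi(0)=0$.

The score for $\theta$ is $\int\dot\ell\,dM$, and the scores for $\Gamma$ are $\int(h'+\ell'h)\,dM$ with $h(0)=0$. Integrals with respect to $M$ are orthogonal to the scores for the censoring and covariate distributions [6, Section 2].

Equations (4.1) and (4.2) give $\varphi'=e[\dot\ell-\ell'\varphi]+\Lambda/s$, and hence
$$W=\dot\ell-\varphi'-\ell'\varphi .$$
So $\int W\,dM$ is the score for $\theta$ minus a nuisance score. Moreover, $s\,e[W]=-\Lambda$ and $s\,e[W\ell']=-\Lambda'$. It follows that
$$\int_0^\tau e[W(h'+\ell'h)]\,s\,dt=-\int_0^\tau(\Lambda h)'\,dt=0 .$$
Thus $\int W\,dM$ is the efficient score. By (4.1),
$$s\,e[WW^T]-s\,\mathrm{var}[F]=s\,e[G^2]\Lambda\Lambda^T-Qs(\rho\Lambda^T+\Lambda\rho^T)=(Q\Lambda\Lambda^T)' .$$
The right side integrates to zero because $Q(0)=0$ and $\Lambda(\tau)=0$. This proves (i).

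*Derivatives of the recursion.* The state $(\gamma_k,u_k,np_k)$ is bounded. Its increment is $n^{-1}$ times a function of the state and $\theta$ whose derivatives up to order three are uniformly bounded. Successive differentiation and Gronwall's inequality show that the first three $\theta$-derivatives of the state are bounded.

By (5.7) and Lemma 5.1, there is then a fixed ball around $\theta_0$ on which, with probability tending to one, $\hat\gamma_k=\gamma_k+u_k$ for all $k$. On this event, the third derivatives of $\log\hat L$ are $O(n)$ throughout the ball.

Write $e_k[\cdot]$ and $\mathrm{cov}_k$ for moments under $\pi_k(\cdot,\gamma_k)$. Differentiating (2.1) and expanding as in (5.6), we obtain at $\theta_0$
$$\dot\gamma_{k+1}-\dot\gamma_k=-e_k[\dot\ell+\ell'\dot\gamma_k]/s_k,$$
$$\dot u_{k+1}-\dot u_k=\partial_\theta(p_kb_k)-(e_k/s_k+p_kv_k)\dot u_k+O\big(n^{-1}|u_k|+n^{-2}\big).$$
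As a function of $i_k$, the product $p_kb_k$ has mean zero under $\pi_k(\cdot,\gamma_k)$ for every $\theta$. Differentiating this identity shows that $\partial_\theta(p_kb_k)$ has mean
$$-p_k\,\mathrm{cov}_k[\dot\ell+\ell'\dot\gamma_k,\ell']$$
under the same law.

The variable $\partial_\theta(p_kb_k)$ is $O(1/n)$. Passing to the true law therefore changes its mean by $O(|\xi(T_k-)|/n)$, and its centered partial sums are uniformly $O_P(n^{-1/2})$. Hence $\beta_k=\dot\gamma_k+\dot u_k$ satisfies, uniformly in $k$,
$$\beta_k=-\sum_{j<k}\Big\{e_j[\dot\ell+\ell'\beta_j]/s_j+p_j\,\mathrm{cov}_j[\dot\ell+\ell'\beta_j,\ell']\Big\}+o_P(1).$$
Comparison with (4.2), using rule (a), Lemma 5.3 and Gronwall's inequality, gives $\max_k|\beta_k-\beta(T_k)|=o_P(1)$.

*Expansion of the likelihood.* The $k$-th term of $\partial_\theta\log\hat L(\theta_0)$ is $\dot\ell+\ell'\beta_k$, evaluated at $(\hat\gamma_k,\theta_0,Z_{i_k})$ and centered under $\pi_k(\cdot,\hat\gamma_k)$. By Taylor expansion, its mean under the true law is
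$$-[\rho(T_k)+o_P(1)]\,(\hat\gamma_k-T_k),$$
uniformly in $k$. Rules (a)–(c) give
$$\partial_\theta\log\hat L(\theta_0)=\sum_i\int_0^\tau(F-e[F])\,dM_i-n\int_0^\tau\rho(t)\,[\hat\gamma(t)-t]\,s(t)\,dt+o_P(\sqrt n).$$
Substituting (5.5) and applying Fubini's theorem, we find
$$\partial_\theta\log\hat L(\theta_0)=\sum_i\int_0^\tau W(t,Z_i)\,M_i(dt)+o_P(\sqrt n). \tag{5.9}$$

The $k$-th term of the Hessian is bounded. Since $\pi_k(\cdot,\hat\gamma_k)$ is a probability distribution for every $\theta$, the mean of this term under it is minus the variance of the $k$-th score term. Its mean under the true law is therefore $-\mathrm{var}[F](T_k)+o_P(1)$, uniformly in $k$. The centered terms sum to $O_P(\sqrt n)$. By rule (a),
$$-n^{-1}\partial_\theta^2\log\hat L(\theta_0)\to_P I(\tau). \tag{5.10}$$

By (5.10) and the bound on the third derivatives, with probability tending to one the eigenvalues of the Hessian are below $-cn$ throughout a sufficiently small fixed ball. The score (5.9) is $O_P(\sqrt n)$, so the ball contains an interior maximizer $\hat\theta$. Taylor expansion gives
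$$\sqrt n(\hat\theta-\theta_0)=I(\tau)^{-1}n^{-1/2}\sum_i\int_0^\tau W(t,Z_i)\,M_i(dt)+o_P(1).$$
The central limit theorem proves (ii). Part (iii) follows from (5.10), the bound on the third derivatives and a quadratic expansion of $\log\hat L$ at $\hat\theta$. $\Box$
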